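# The exact approximability curve of Column Subset Selection in the Frobenius norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of choosing columns of a matrix $A$ whose span captures as much of $\|A\|_F^2$ as possible. Fix $c\in(0,1)$, $\sigma\in[0,1]$ and a rational $\rho\ge1$. Suppose that some $k$ columns capture a fraction $c$, and that after normalization their Gram matrix has least eigenvalue at least $\sigma$ (so $\sigma=0$ is no restriction). Let $s$ be the smaller root of
$$s(1-s)=\rho\max\{c,\sigma\}\,(c-s).$$
For every fixed $\epsilon>0$, we find at most $\rho k$ columns capturing a fraction $s-\epsilon$ in deterministic polynomial time, and we prove that capturing $s+\epsilon$ is NP-hard. In particular, if $k$ orthogonal columns leave a fixed fraction $\eta$ of $\|A\|_F^2$, the threshold for what $k$ efficiently chosen columns leave is $\sqrt\eta$. For arbitrary matrices, the threshold for the additive squared error against the best $k$ columns is $\frac13\|A\|_F^2$.

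*Keywords:* Subset selection, Approximation algorithms, Hardness, Label Cover, Volume sampling

## 1. Introduction

Let $A$ be a real matrix with $n$ columns. For a set $S$ of its columns, let $\Pi_S$ be the orthogonal projection onto their span. A small set with $\Pi_SA\approx A$ summarizes the data by a few of its own features. The search for such a set is the following problem.

**Problem:** Column Subset Selection Problem in Frobenius Norm (CSSP-F)
**Instance:** A matrix $A\in\mathbb Q^{m\times n}$ and a positive integer $k$.
**Output:** A set $S$ of at most $k$ columns minimizing $\|A-\Pi_SA\|_F$.

Equivalently, one maximizes the *value*
$$\operatorname{val}(S)=\frac{\|\Pi_SA\|_F^2}{\|A\|_F^2}=1-\frac{\|A-\Pi_SA\|_F^2}{\|A\|_F^2},$$
which in statistical language is the fraction of variance explained by $S$.

Çivril [7] proved that CSSP-F has no PTAS under the Unique Games Conjecture. He asked for unconditional hardness, and for algorithms that are measured against the best set of columns instead of the singular value decomposition (SVD). His instances have value near $1/4$, their intended solutions are almost orthogonal, and their gap is small. They raise a quantitative question. If $k$ columns explain a given fraction of the variance, how much can an efficient algorithm explain, and does it help if those columns are well conditioned?

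We answer this question for every constant fraction, every constant level of conditioning and every constant amount of oversampling. Following [1], let $\sigma(T)\in[0,1]$ be the least eigenvalue of the Gram matrix of the columns in $T$, after each is scaled to unit length. Call $T$ *$\sigma$-conditioned* if $\sigma(T)\ge\sigma$. Every set is $0$-conditioned, and the $1$-conditioned sets are the orthogonal ones. For $c\in[0,1]$ and $\tau>0$, let
$$\Psi(c,\tau)=\frac{1+\tau-\sqrt{(1+\tau)^2-4\tau c}}{2}$$
be the smaller root of $s(1-s)=\tau(c-s)$.

**Theorem 1.1.** *For every fixed $\epsilon\in(0,1)$ there is a deterministic polynomial-time algorithm which, given $A$ and $r$, returns a set $S$ of at most $r$ columns with the following property. For every set $T$ of $k$ columns, $1\le k\le r$, and $c=\operatorname{val}(T)$,*
$$\operatorname{val}(S)\ \ge\ (1-\epsilon)\,\Psi\Big(c,\ \frac rk\max\{c,\sigma(T)\}\Big).$$

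**Theorem 1.2.** *Fix $c\in(0,1)$, $\sigma\in[0,1]$, $\rho\ge1$ and $\epsilon>0$. Given $A$ and $k$, it is NP-hard to distinguish between the following cases.*

- *YES: some $\sigma$-conditioned set of $k$ columns has value at least $c$.*
- *NO: every set of at most $\rho k$ columns has value at most $\Psi(c,\rho\max\{c,\sigma\})+\epsilon$.*

*This holds even when the entries of $A$ come from a fixed finite set, each row and column has a bounded number of nonzero entries, and the column norms agree within a factor $1+\epsilon$. The finite set and the bound depend on $c,\sigma,\rho,\epsilon$.*

The two theorems match. In the YES case, use exhaustive search if $k\le1/\epsilon$, and otherwise apply Theorem 1.1 with $r=\lfloor\rho k\rfloor$. By the properties of $\Psi$ listed in Section 3, the value obtained is at least $(1-\epsilon)^2\,\Psi(c,\rho\max\{c,\sigma\})$. The curve has a transition at $\sigma=c$: a promise of good conditioning helps exactly when $\sigma$ exceeds the explained fraction.

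**Corollary 1.3.** *Fix a rational $\rho\ge1$. Each guarantee below can be achieved in polynomial time up to an arbitrarily small constant loss. None can be improved by a constant unless P = NP.*

1. *For fixed $\eta\in(0,1)$: if $k$ orthogonal columns have squared error at most $\eta\|A\|_F^2$, find $k$ columns with squared error at most $\sqrt\eta\,\|A\|_F^2$.*
2. *For fixed $\sigma\in(0,1]$: find at most $\rho k$ columns whose value is at least $\frac{\rho\sigma}{1+\rho\sigma}$ times that of every $\sigma$-conditioned set of $k$ columns.*
3. *For arbitrary $A$: find at most $\rho k$ columns whose squared error exceeds that of the best $k$ columns by at most $\|A\|_F^2/(\rho+2\sqrt\rho)$.*

For $\rho=1$, the second item gives the ratio $1/2$ against orthogonal sets, and the third comes from the hardness of distinguishing value $2/3$ from value $1/3+\epsilon$. Letting $\eta\to0$ in the first item shows that the constant factor approximation asked for in [7] does not exist unless P = NP. The same follows for the column–row problem CRSSP-F of [7], which becomes CSSP-F when all rows are selected.

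Let us explain what stands in the way of these results. For the algorithm, the natural tool is volume sampling. Its expected error depends only on the singular values of $A$, so it cannot profit from the conditioning of $T$. One can reweight the columns before sampling, but the natural constraint on the weights, a bound on the expected sample size, is not convex. We replace it by a convex constraint. We then show that some mixture of the squared column lengths and the uniform distribution on the unknown set $T$ satisfies this constraint and has small error.

For hardness, the construction of [7] rewards a satisfied edge by changing one small inner product, and this limits its gap. A tight result needs a much larger contrast. In our construction, a satisfying labeling gives columns whose span almost contains the dominant subspace of $A$. If there is no good labeling, then no subset captures that subspace noticeably better than independent noisy samples from it would. The latter statement must cover all subsets, including those that take many labels at a vertex and exploit cancellations between them.

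## 2. Related work

Most guarantees for CSSP-F are relative to the truncated SVD. Frieze, Kannan and Vempala [16] introduced additive error bounds. Volume sampling [11,12] selects $k$ columns whose squared error is within a factor $k+1$ of the best rank-$k$ error. With $r\ge k$ columns the factor becomes $(r+1)/(r+1-k)$ [17]; see also [5]. Dereziński, Khanna and Mahoney [10] obtained bounds that depend on the spectrum by passing through determinantal processes of random size. The case $\sigma(T)\le c$ of Theorem 1.1 needs no reweighting and is essentially implicit in that work. The new algorithmic content is the case $\sigma(T)>c$. Rounding a convex program by a form of volume sampling is familiar from experimental design [21].

The closest algorithmic result is due to Altschuler et al. [1]. They proved that the greedy algorithm obtains a $1-\epsilon$ fraction of the value of an optimal set $T$ with $16k/(\epsilon\sigma(T))$ columns, and that this is tight for the greedy algorithm up to a constant. For fixed $\epsilon\le1/2$ and $\sigma>0$, Corollary 1.3 shows that the threshold for competing with $\sigma$-conditioned sets is $(1/\epsilon-1)k/\sigma$ columns, over all polynomial-time algorithms.

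The complexity of CSSP-F was raised in [6]. After [7], Shitov [23] proved that its decision version is NP-complete. We know of no stronger published inapproximability result for the unconstrained problem. Hardness of approximation is known for maximum volume [8], for other criteria that depend only on the selected sub-matrix [18], for sparse regression [15], and for selection under partition constraints [3,4].

From [7,8] we take the idea of building columns for vertex–label pairs out of blocks attached to a Label Cover instance. Those papers also use Hadamard matrices, although for a different purpose. Our gadget is a linear-algebraic analogue of Feige's partition systems [13]. The soundness proof uses a one-sided form of the leave-one-out argument associated with the Marchenko–Pastur law [19].

## 3. Preliminaries and notation

We write $A_j$ for the $j$th column of $A$ and $A_S$ for the sub-matrix with columns in $S$. Zero columns are discarded. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the positive semidefinite order.

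If $C$ has full column rank, the *leverage* of a row $y^T$ of $C$ is $y^T(C^TC)^{-1}y$. It is the corresponding diagonal entry of the projection $\Pi_C$ onto the range of $C$. Leverages lie in $[0,1]$ and sum to the number of columns. Replacing some rows by zero, if it preserves the rank, does not decrease the leverages of the others.

The quadratic defining $\Psi=\Psi(c,\tau)$ is nonnegative at $s=c$ and at $s=1$. Hence
$$s(1-s)-\tau(c-s)=(s-\Psi)(\Psi_+-s),\qquad 0\le\Psi\le c,\qquad \Psi_+\ge1, \tag{1}$$
where $\Psi_+$ is the larger root. The function $\Psi$ is continuous and nondecreasing in both arguments. Moreover $\Psi=\tau c/\Psi_+$, and
$$2\Psi_+=1+\tau+\sqrt{(\tau+1-2c)^2+4c(1-c)}$$
is nondecreasing in $\tau$ and at most $2(1+\tau)$. Therefore
$$\Psi(c,\tau)\ge\frac{\tau c}{1+\tau},\qquad \Psi(c,\lambda\tau)\ge\lambda\Psi(c,\tau)\quad(0<\lambda\le1). \tag{2}$$

We use the following form of concentration of measure.

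**Fact 3.1** (see [20, Theorem 5.17]). *There is an absolute constant $c_*>0$ with the following property. Let $D\ge3$, and let $F$ be a function on a finite product of copies of $SO(D)$ that is $L$-Lipschitz for the metric $(\sum_i\|O_i-O_i'\|_F^2)^{1/2}$. Under Haar measure, $\Pr[F\ge\mathbb EF+y]\le\exp(-c_*Dy^2/L^2)$ for all $y>0$.*

## 4. Hardness of Column Subset Selection

### 4.1. Label Cover problems

**Definition 4.1.** A *$(q,D,R)$-regular Label Cover instance* consists of:

- a simple bipartite graph $(X,V,E)$ in which the vertices of $X$ have degree $q$ and those of $V$ have degree $D$;
- label sets $\Sigma$ for $X$ and $\Lambda$ for $V$, with $|\Lambda|=R$ and $|\Sigma|=qR$;
- for each edge $e$, a map $\pi_e:\Sigma\to\Lambda$ that is exactly $q$-to-one.

A labeling $(a_x),(b_v)$ satisfies $e=(x,v)$ if $\pi_e(a_x)=b_v$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

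It is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring violates a constant fraction of the edges [14]. Consider the game in which one prover properly colors an edge and the other colors one of its endpoints. This is a $(2,5,3)$-regular instance, and the parallel repetition theorem [22] gives the following.

**Theorem 4.2** ([14,22]). *There is $\gamma_0>0$ such that, for every fixed $\ell$, it is NP-hard to distinguish $(2^\ell,5^\ell,3^\ell)$-regular instances of value $1$ from those of value at most $\delta=2^{-\gamma_0\ell}$.*

We take $\ell$ even and call such an instance a *base instance*. We replace each vertex of $X$ by $t$ copies with the same neighbors and maps, where the constant $t$ is chosen in Lemma 4.4. This does not change the value. From now on $(X,V,E)$ denotes the resulting graph, and
$$q=2^\ell,\qquad D=t5^\ell,\qquad R=3^\ell,\qquad k=|E|=q|X|=D|V|.$$
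Fix an order of the edges at each base vertex. At a vertex of $V$, order the new edges first by base edge and then by copy.

### 4.2. The reduction

Each vertex $v\in V$ receives a space of *shared* coordinates, and each label $b$ of $v$ receives a space of *private* coordinates. For every $b$, the $D$ edges at $v$ are assigned a basis of the sum of these two spaces. If all the edges use the same label, they span the shared space. If they use many labels, their private parts cannot cancel and act as noise. A Hadamard matrix at each $x\in X$ makes every column commit to labels on all $q$ edges at $x$, without any loss of dimension.

#### 4.2.1. The matrix

The construction has rational parameters $\theta\in(0,1)$ and $\alpha,\kappa\in(0,1]$. We only use values of $t$ for which $\theta D$ is an integer. Put
$$\nu_0=\alpha^2\theta+1-\theta,\qquad \nu=\nu_0+\kappa^2,\qquad \sigma_0=\frac{\alpha^2}{\nu_0},\qquad c_0=\sigma_0\theta .$$
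Then $0<c_0<\sigma_0\le1$ and $1-c_0=(1-\theta)/\nu_0$.

The columns are indexed by $(x,a,h)\in X\times\Sigma\times[q]$, so $n=kqR$. Let $H$ be the $q\times q$ Sylvester–Hadamard matrix, scaled to be orthogonal. Its entries $\pm q^{-1/2}$ are rational. At each $x$ we index its columns by the edges at $x$. Define a matrix $Y$ with rows indexed by $E\times\Lambda$ by
$$Y_{(e,b),(x,a,h)}=\begin{cases}H_{h,e}&\text{if } x\in e\text{ and }\pi_e(a)=b,\\0&\text{otherwise.}\end{cases}$$
Its columns are unit vectors. Since $H$ is orthogonal and the maps are $q$-to-one,
$$YY^T=qI. \tag{3}$$
Let $Y_{v,b}$ be the $D\times n$ sub-matrix formed by the rows $(e,b)$ with $v\in e$. Because the graph is simple, for fixed $v$ the $DR$ rows of the matrices $Y_{v,b}$, $b\in\Lambda$, have pairwise disjoint supports.

For each pair $(v,b)$ take an orthogonal $D\times D$ matrix $O_{v,b}$. Let $O^{\rm sh}_{v,b}$ consist of its first $\theta D$ rows and $O^{\rm pr}_{v,b}$ of the others. The matrix $A$ is obtained by stacking:

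- the *shared rows* $\alpha\sum_{b}O^{\rm sh}_{v,b}Y_{v,b}$, for each $v$;
- the *private rows* $O^{\rm pr}_{v,b}Y_{v,b}$, for each $(v,b)$;
- the *regularizing rows* $\kappa I_n$.

Let $P$ be the coordinate projection onto the $\theta k$ shared rows, and let
$$\operatorname{lev}(S)=\operatorname{tr}(P\Pi_S)$$
be their total leverage in $A_S$. For large $R$, this quantity determines the value of $S$.

**Lemma 4.3.** *For every choice of the matrices $O_{v,b}$ we have $\|A\|^2\le q(R+2)$, and every $S$ satisfies*
$$\left|\sqrt{\operatorname{val}(S)}-\sqrt{\frac{\alpha^2\operatorname{lev}(S)}{\nu k}}\right|\le\sqrt{\frac{2|S|}{\nu kR}}.$$

**Proof.** By (3), the $\theta k$ shared rows are pairwise orthogonal with squared norm $\alpha^2qR$. Likewise, the $(1-\theta)kR$ private rows are pairwise orthogonal with squared norm $q$. Thus
$$\|A\|_F^2=\nu kqR,\qquad PAA^TP=\alpha^2qR\,P,\qquad \|(I-P)A\|^2\le q+\kappa^2\le2q.$$
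This gives the bound on $\|A\|$. It also gives $\|\Pi_SPA\|_F^2=\alpha^2qR\operatorname{lev}(S)$ and $\|\Pi_S(I-P)A\|_F^2\le2q|S|$. The triangle inequality completes the proof. □

#### 4.2.2. Choosing the orthogonal matrices

Let $\mathbb E\operatorname{lev}(S)$ denote the expectation when all the $O_{v,b}$ are independent and Haar distributed on $O(D)$. The next lemma shows that a fixed finite list of matrices does as well, for all $S$ at once. This is what makes the reduction deterministic.

**Lemma 4.4.** *Fix $\theta,\alpha,\kappa,\ell$ and $\xi>0$. There are an integer $t$ and a finite list of rational orthogonal $D\times D$ matrices with the following property. Given any base instance, one can choose the $O_{v,b}$ from the list in polynomial time so that*

1. *every column of every $O^{\rm sh}_{v,b}$ has squared norm within $\xi$ of $\theta$;*
2. *$\operatorname{lev}(S)\le\mathbb E\operatorname{lev}(S)+\xi k$ for every set $S$ of columns.*

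**Proof.** Implied constants may depend on the fixed parameters, but not on $t$ or on the instance.

Put $\beta=q(R+2)$. The nonzero eigenvalues of $A_SA_S^T$ lie in $[\kappa^2,\beta]$. Choose $J\ge1$ with $(1-\kappa^2/\beta)^J\le\xi/2$, and let $\chi(z)=1-(1-z/\beta)^J$. Then
$$0\preceq\Pi_S-\chi(A_SA_S^T)\preceq(\xi/2)I.$$
Let $P_v$ project onto the shared rows of $v$, and put $F_{v,S}=\operatorname{tr}(P_v\,\chi(A_SA_S^T))$. We obtain
$$\operatorname{lev}(S)-\xi k/2\le\sum_vF_{v,S}\le\operatorname{lev}(S).$$
For item 2 it therefore suffices to ensure that
$$F_{v,S}<\mathbb EF_{v,S}+\xi D/2\qquad\text{for all } v\text{ and }S. \tag{4}$$

We first show that few distinct functions occur in (4). Locate the shared and private rows of $v$ at $v$. Locate the column $(x,a,h)$ and its regularizing row at the base vertex of which $x$ is a copy. A nonzero entry of $A$ joins locations at distance at most one in the base graph. Expanding the trace into closed walks of length at most $2J$, we see that $F_{v,S}$ is unchanged if $A_S$ is replaced by its sub-matrix located in the ball of radius $J$ around $v$.

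The base graph has bounded degree. Color $V$ greedily with $O(1)$ colors so that distinct vertices within distance $2J$ get different colors. We will set $O_{v,b}=\bar O_{\operatorname{color}(v),b}$ for a tuple $\bar O$ of $O(1)$ matrices. As a function of $\bar O$, the quantity $F_{v,S}$ is determined by two pieces of data:

- the ball, with its colors, its maps and the positions of its edges in the fixed orders, for which there are $O(1)$ possibilities;
- the subset of the $O(t)$ columns located in the ball that belong to $S$.

So all instances together give a family of only $2^{O(t)}$ functions of $\bar O$. The colors within a ball are distinct. Hence, when the members of $\bar O$ are independent and Haar distributed, each function has the mean $\mathbb EF_{v,S}$ that appears in (4).

These functions are $O(\sqrt t)$-Lipschitz. Indeed, suppose that $\bar O$ moves by a distance $y$ in the metric of Fact 3.1. By (3), the local sub-matrix moves by $O(y)$ in Frobenius norm. Its spectral norm is at most $\sqrt\beta$ for every orthogonal tuple, so the matrix polynomial also moves by $O(y)$. Finally, $\|P_v\|_F\le\sqrt D$.

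Negating the last row of a member of $\bar O$ only negates private rows of $A$. This changes neither $F_{v,S}$ nor the norms in item 1, so we may sample from $SO(D)$ instead of $O(D)$. By Fact 3.1, each inequality in (4) fails with probability $e^{-\Omega(t^2)}$. Each of the $O(t)$ squared norms in item 1 is 2-Lipschitz with mean $\theta$, so it deviates by at least $\xi$ with probability $e^{-\Omega(t)}$.

For large $t$, a union bound yields a tuple satisfying all these finitely many inequalities strictly. Rational matrices are dense in $SO(D)$, by the Cayley transform, so the tuple can be taken rational. It does not depend on the instance and is built into the reduction. □

With this choice, $A$ is computed in polynomial time. Each nonzero entry is $\kappa$, or an entry of a listed matrix multiplied by $\pm q^{-1/2}$ or $\pm\alpha q^{-1/2}$. Each row and column has a bounded number of nonzero entries. By item 1 of the lemma, every column satisfies
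$$\big|\,\|A_j\|^2-\nu\,\big|\le(1-\alpha^2)\xi. \tag{5}$$

### 4.3. Analysis of the reduction

#### 4.3.1. Completeness

**Lemma 4.5.** *If the Label Cover instance has value $1$, there is a set $T$ of $k$ columns with*
$$\operatorname{lev}(T)=\frac{\alpha^2}{\alpha^2+\kappa^2}\,\theta k,\qquad \sigma(T)\ge\frac{\alpha^2+\kappa^2}{\nu+(1-\alpha^2)\xi}.$$

**Proof.** Let $(a_x),(b_v)$ satisfy all edges, and take $T=\{(x,a_x,h):x\in X,\ h\in[q]\}$. The nonzero rows of $Y_T$ are the rows $(e,b_v)$ with $v\in e$. Up to order, they form a block diagonal matrix with blocks $H^T$. Stacking the matrices $O_{v,b_v}(Y_{v,b_v})_T$ therefore gives an orthogonal $k\times k$ matrix.

Apart from zero rows, $A_T$ consists of this orthogonal matrix, with its shared rows multiplied by $\alpha$, and of $\kappa I_k$. So each shared row is an eigenvector of $A_T^TA_T$ with eigenvalue $\alpha^2+\kappa^2$, and the remaining eigenvalues equal $1+\kappa^2$. Each shared row thus has leverage $\alpha^2/(\alpha^2+\kappa^2)$. The bound on $\sigma(T)$ follows on dividing the least eigenvalue by the largest squared column norm, which is bounded in (5). □

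#### 4.3.2. Soundness

**Lemma 4.6.** *If the Label Cover instance has value at most $\delta$, and $|S|\le\rho k$ with $\rho\ge1$, then*
$$\frac{\sigma_0\,\mathbb E\operatorname{lev}(S)}{k}\le\Psi(c_0,\rho\sigma_0)+\frac{5\rho\,\delta^{1/7}}{\kappa^2(1-\theta)}.$$

**Proof.** We first discard the places where $S$ is too concentrated. We then show that what remains is spread over many labels, and finally we bound its leverage.

*Step 1: removing heavy rows and vertices.* Let $L=\delta^{-1/7}$, and let $w(e,b)$ be the squared norm of row $(e,b)$ of $Y_S$. These weights sum to $|S|$. Call a row *heavy* if $w(e,b)>L$. Call $v\in V$ *heavy* if $\sum_{e\ni v}\sum_bw(e,b)>LD$. There are at most $\rho k/L$ heavy rows and at most $\rho k/(LD)$ heavy vertices.

Obtain $\tilde Y$ from $Y_S$ by zeroing the heavy rows and all rows at heavy vertices. Note that $\tilde Y$ does not depend on the $O_{v,b}$. Build $C$ from $\tilde Y$ exactly as $A_S$ is built from $Y_S$, keeping the regularizing rows. We claim that
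$$\operatorname{lev}(S)\le\operatorname{tr}(P\Pi_C)+2\rho k/L. \tag{6}$$

Zeroing the heavy rows changes $A_S$ by a matrix of rank at most $\rho k/L$. Both matrices have full column rank, so their ranges share a subspace of codimension at most $\rho k/L$ in each. The total leverage of the shared rows therefore changes by at most $\rho k/L$. Next, zeroing the rows at a heavy vertex zeroes its shared and private rows and changes nothing else. This removes at most $\rho k/L$ shared rows in total and does not decrease any other leverage. This proves (6).

*Step 2: decoding.* Let $\tilde w(e,b)$ be the squared row norms of $\tilde Y$, and put
$$\bar w(v,b)=\frac1D\sum_{e\ni v}\tilde w(e,b),\qquad \Xi=D\sum_{v,b}\bar w(v,b)^2.$$
We have $\tilde w(e,b)\le L$ and $\sum_b\bar w(v,b)\le L$. Give each $v$ a label $b_v$ maximizing $\bar w(v,b)$. Then
$$\Xi\le L\sum_{e=(x,v)}\tilde w(e,b_v).$$

Let $r_x$ be the number of columns of $S$ at $x$. Let $n_x$ be the largest number of edges at $x$ that a single label of $x$ satisfies, given $(b_v)$. Then $\sum_xr_x\le\rho k$ and $\sum_xn_x\le\delta k$. A selected column $(x,a,h)$ contributes $1/q$ to $w(e,b_v)$ precisely when $a$ satisfies $e=(x,v)$. So for each $x$,
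$$\sum_{v:\,e=(x,v)\in E}\tilde w(e,b_v)\le\min\{qL,\ r_xn_x/q\}\le\sqrt{Lr_xn_x}.$$
The Cauchy–Schwarz inequality now gives
$$\Xi\le kL^{3/2}\sqrt{\rho\delta}=k\sqrt\rho\,\delta^{2/7}. \tag{7}$$

*Step 3: comparing shared and private parts.* Put $Z_{v,b}=O^{\rm sh}_{v,b}\tilde Y_{v,b}$ and $W_{v,b}=O^{\rm pr}_{v,b}\tilde Y_{v,b}$. The matrix $Q_{v,b}=(O^{\rm sh}_{v,b})^TO^{\rm sh}_{v,b}$ is a uniformly random projection of rank $\theta D$, and
$$\Gamma:=(1-\theta)\sum_{v,b}Z_{v,b}^TZ_{v,b}-\theta\sum_{v,b}W_{v,b}^TW_{v,b}=\sum_{v,b}\tilde Y_{v,b}^T(Q_{v,b}-\theta I)\tilde Y_{v,b}.$$
The terms on the right are independent with mean zero.

Every entry of $Q_{v,b}-\theta I$ has second moment at most $1/D$. For a diagonal entry, the moment is the variance $2\theta(1-\theta)/(D+2)$ of a beta distribution. For the other entries, use symmetry and $\sum_{e'\ne e}Q_{ee'}^2=Q_{ee}-Q_{ee}^2\le1/4$. Since the rows of $\tilde Y_{v,b}$ have disjoint supports,
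$$\mathbb E\|\Gamma\|_F^2\le\sum_{v,b}\frac1D\sum_{e,e'\ni v}\tilde w(e,b)\tilde w(e',b)=\Xi. \tag{8}$$

*Step 4: leaving one row out.* Let $\lambda=\mathbb E\operatorname{tr}(P\Pi_C)/k$. Index the shared rows by $i=(v,j)$, with $j\le\theta D$. Written as a column vector, row $i$ of $C$ is $y_i=\alpha\sum_bz_{i,b}$, where $z_{i,b}$ is row $j$ of $Z_{v,b}$. Put
$$G=(C^TC)^{-1},\qquad G_i=(C^TC-y_iy_i^T)^{-1}.$$
The regularizing rows give $0\preceq G\preceq G_i\preceq\kappa^{-2}I$. By the Sherman–Morrison formula, row $i$ has leverage $y_i^TG_iy_i/(1+y_i^TG_iy_i)$. In particular $\lambda<\theta$. Apply Jensen's inequality to $z\mapsto z/(1+z)$, averaging over both $i$ and the random matrices. After rearranging, this gives
$$\frac{\theta\lambda}{\theta-\lambda}\le\frac1k\sum_i\mathbb E\,y_i^TG_iy_i. \tag{9}$$

Negating row $j$ of $O_{v,b}$ preserves Haar measure and negates $z_{i,b}$. It leaves $G_i$ and the vectors $z_{i,b'}$, $b'\ne b$, unchanged. So the cross terms vanish in expectation:
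$$\mathbb E\,y_i^TG_iy_i=\alpha^2\,\mathbb E\sum_bz_{i,b}^TG_iz_{i,b}. \tag{10}$$

We next replace $G_i$ by $G$. Their difference is positive semidefinite, with rank at most one and norm at most $\kappa^{-2}$. The vectors $z_{i,b}$, $b\in\Lambda$, have disjoint supports. Hence
$$\sum_bz_{i,b}^T(G_i-G)z_{i,b}\le\kappa^{-2}\max_b\|z_{i,b}\|^2\le\kappa^{-2}\Big(\sum_b\|z_{i,b}\|^4\Big)^{1/2}.$$
Here $\|z_{i,b}\|^2=\sum_{e\ni v}(O_{v,b})_{j,e}^2\,\tilde w(e,b)$. An entry of a Haar matrix has fourth moment at most $3/D^2$, so $\mathbb E\|z_{i,b}\|^4\le3\bar w(v,b)^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_{i,b}z_{i,b}^T(G_i-G)z_{i,b}\le\kappa^{-2}\sqrt{3k\Xi}. \tag{11}$$

By the definition of $\Gamma$,
$$(1-\theta)\sum_{i,b}z_{i,b}^TGz_{i,b}=\theta\operatorname{tr}\Big(G\sum_{v,b}W_{v,b}^TW_{v,b}\Big)+\operatorname{tr}(G\Gamma).$$
The first trace on the right is the total leverage of the private rows, so it is at most $|S|-\operatorname{tr}(P\Pi_C)$. Also $\|G\|_F\le\kappa^{-2}\sqrt{\rho k}$. With (8), this yields
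$$(1-\theta)\,\mathbb E\sum_{i,b}z_{i,b}^TGz_{i,b}\le\theta k(\rho-\lambda)+\kappa^{-2}\sqrt{\rho k\Xi}. \tag{12}$$

*Step 5: solving the inequality.* Combine (9)–(12) and multiply by $(1-\theta)(\theta-\lambda)/\theta$. We obtain
$$(1-\theta)\lambda\le\alpha^2(\rho-\lambda)(\theta-\lambda)+\epsilon_1,\qquad \epsilon_1=3\kappa^{-2}\sqrt{\rho\,\Xi/k}.$$
Put $s=\sigma_0\lambda$, so that $s\le c_0$. Division by $\nu_0$ gives
$$(1-c_0)\lambda\le(\rho-\lambda)(c_0-s)+\epsilon_1/\nu_0.$$
Add $\lambda(c_0-s)$ to both sides and multiply by $\sigma_0\le1$:
$$s(1-s)\le\rho\sigma_0(c_0-s)+\epsilon_1/\nu_0.$$
In the factorization (1) we have $\Psi_+-s\ge1-c_0=(1-\theta)/\nu_0$. Hence
$$s\le\Psi(c_0,\rho\sigma_0)+\frac{\epsilon_1}{1-\theta}.$$
By (7), $\epsilon_1\le3\rho\kappa^{-2}\delta^{1/7}$. Adding the term $2\rho/L=2\rho\delta^{1/7}$ from (6) completes the proof. □

#### 4.3.3. Proof of Theorem 1.2

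Write $\Phi=\Psi(c,\rho\max\{c,\sigma\})$. The continuous map $(\theta,\alpha)\mapsto(c_0,\sigma_0)$ takes $(0,1)\times(0,1]$ onto the region $0<c_0<\sigma_0\le1$. Its inverse is given by $\theta=c_0/\sigma_0$ and $\alpha^2=\sigma_0(1-\theta)/(1-c_0)$. We can therefore choose rational $\theta,\alpha$, with $(c_0,\sigma_0)$ close to $(c,\max\{c,\sigma\})$, such that

- $c_0>c$ and $\Psi(c_0,\rho\sigma_0)\le\Phi+\epsilon/2$;
- $\sigma_0>\sigma$ if $\sigma<1$, and $\alpha=1$ if $\sigma=1$.

The number $c_\kappa=\alpha^4\theta/(\nu(\alpha^2+\kappa^2))$ tends to $c_0$ as $\kappa\to0$. Fix $\kappa$ with $c_\kappa>c$. Then take $\xi$ small and $\ell$ large, as required below, and finally take $t$ from Lemma 4.4.

Suppose that the instance has value $1$, and let $T$ be the set in Lemma 4.5. If $\alpha=1$, then $\sigma(T)=1$. Otherwise $\sigma(T)\ge\sigma$ for small $\xi$, because $(\alpha^2+\kappa^2)/\nu\ge\sigma_0>\sigma$. By Lemma 4.3,
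$$\sqrt{\operatorname{val}(T)}\ge\sqrt{c_\kappa}-\sqrt{2/(\nu R)},$$
which is at least $\sqrt c$ for large $\ell$.

Suppose that the instance has value at most $\delta$, and let $|S|\le\rho k$. Since $\alpha^2/\nu\le\sigma_0\le1$, Lemmas 4.3, 4.4 and 4.6 give
$$\sqrt{\operatorname{val}(S)}\le\Big(\Phi+\frac\epsilon2+\xi+\frac{5\rho\,\delta^{1/7}}{\kappa^2(1-\theta)}\Big)^{1/2}+\sqrt{\frac{2\rho}{\nu R}}.$$
For small $\xi$ and large $\ell$, this is at most $\sqrt{\Phi+\epsilon}$. The claims on entries and sparsity were noted in Section 4.2.2, and the claim on column norms follows from (5). □

## 5. A matching algorithm

### 5.1. The convex relaxation

Let $u_j=A_j/\|A_j\|$ and $K=AA^T/\|A\|_F^2$. Then $\operatorname{tr}K=1$ and $\operatorname{val}(S)=\operatorname{tr}(K\Pi_S)$. For a scale $b>0$ and a probability vector $p$ on the columns, put
$$M=b\sum_jp_ju_ju_j^T,\qquad N=(I+M)^{-1},$$
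and define
$$f(p)=\operatorname{tr}(KN),\qquad d(p)=\operatorname{tr}(I-N),\qquad g(p)=\operatorname{tr}\big((K+bK^2)N\big).$$
These quantities are rational when $b$ and $p$ are. We write $B=bK$. The distribution $p^0_j=\|A_j\|^2/\|A\|_F^2$ gives $M=B$.

In Section 5.2, $f$ will bound the error and $d$ will control the number of columns. The functions $f$ and $g$ are convex, since matrix inversion is operator convex. The function $d$ is concave, so we control it through $g$.

**Lemma 5.1.** *For every $p$ we have $d(p)\le b\,\big(f(p)+g(p)-1\big)$.*

**Proof.** We have $MN=I-N$, $M^2N=M-(I-N)$ and $\operatorname{tr}M=\operatorname{tr}B=b$. Hence
$$0\le\operatorname{tr}\big((M-B)N(M-B)\big)=(b-d)-2(b-bf)+\operatorname{tr}(B^2N).$$
Substituting $\operatorname{tr}(B^2N)=b(g-f)$ proves the lemma. □

The main point is that the constraint $g\le1$ is compatible with the error we are aiming for.

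**Lemma 5.2.** *Let $T$ be a set of $k\ge1$ columns, $c=\operatorname{val}(T)$, and $\mu=b\max\{c,\sigma(T)\}/k$. There is a probability vector $p$ with*
$$g(p)\le1,\qquad f(p)\le1-\frac{c\mu}{1+\mu}.$$

**Proof.** *Case 1: $\sigma(T)\le c$.* Take $p=p^0$, so that $g(p)=\operatorname{tr}K=1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, padded with zeros, and let $c'=\sum_{i\le k}\lambda_i$. Then $c'\ge c$. By concavity,
$$f(p)=\sum_i\frac{\lambda_i}{1+b\lambda_i}\le\frac{c'}{1+bc'/k}+1-c'=1-c'\,\frac{bc'/k}{1+bc'/k}\le1-\frac{c\mu}{1+\mu}.$$

*Case 2: $\sigma(T)>c$.* Write $\Pi=\Pi_T$ and $\Pi^\perp=I-\Pi$. Let $p^1$ be uniform on $T$, and let $p^\omega=(1-\omega)p^0+\omega p^1$ for $\omega\in[0,1]$. Since $\sum_{j\in T}u_ju_j^T\succeq\sigma(T)\Pi$, the matrix $N$ belonging to $p^\omega$ satisfies
$$N\preceq N_\omega:=\big(I+(1-\omega)B+\omega\mu\Pi\big)^{-1}.$$
Put $\Delta=B-\mu\Pi$ and $h(\omega)=\operatorname{tr}(BN_\omega\Delta)$. We bound both $g$ and $f$ in terms of $h$.

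Since $I+B=N_\omega^{-1}+\omega\Delta$,
$$b\,g(p^\omega)\le\operatorname{tr}\big(BN_\omega(I+B)\big)=b+\omega h(\omega). \tag{13}$$

Since $N_\omega^{-1}-N_1^{-1}=(1-\omega)\Delta$, we have $N_\omega=N_1-(1-\omega)N_\omega\Delta N_1$. Moreover $N_1=(I+\mu\Pi^\perp)/(1+\mu)$ and $\Delta\Pi^\perp=B\Pi^\perp$. Therefore
$$\operatorname{tr}(BN_\omega)=\operatorname{tr}(BN_1)-\frac{1-\omega}{1+\mu}\Big(h(\omega)+\mu\operatorname{tr}(BN_\omega B\,\Pi^\perp)\Big).$$
The last trace is nonnegative, because $BN_\omega B$ and $\Pi^\perp$ are positive semidefinite. Using $\operatorname{tr}(B\Pi)=bc$, we get
$$b\,f(p^\omega)\le b\Big(1-\frac{c\mu}{1+\mu}\Big)-\frac{(1-\omega)h(\omega)}{1+\mu}. \tag{14}$$

If $h(0)\ge0$, take $\omega=0$. Otherwise, if $h(1)\le0$, take $\omega=1$. In the remaining case, take a zero of the continuous function $h$. In each case $\omega h(\omega)\le0\le(1-\omega)h(\omega)$, and (13) and (14) give the lemma. □

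### 5.2. Rounding

We round by volume sampling. The calculation follows [10–12,17], and the derandomization deletes one column at a time, as in [2].

**Lemma 5.3.** *Given rational $b$ and $p$ and an integer $r\ge1$ with $d(p)\le r-1$, one can find in polynomial time a set $S$ of at most $r$ columns with $\operatorname{val}(S)\ge1-f(p)$.*

**Proof.** If $M$ has rank at most $r$, choose a basis of its range from the support of $p$. Then $I-\Pi_S\preceq N$, and we are done.

Otherwise, let $W$ have columns $\sqrt{bp_j}\,u_j$, so that $M=WW^T$. Choose a set $S$ of size $r$ with probability proportional to $\det(W_S^TW_S)$. Let $(\mu_i,\phi_i)$ be the eigenpairs of $M$, with the $\phi_i$ orthonormal. Write $e_r(\cdot)$ for the $r$th elementary symmetric function of the eigenvalues of a matrix. Write $e_r^{(i)}$ for the same function of the $\mu_j$ with $j\ne i$.

By the Cauchy–Binet formula, the sampling weights sum to $e_r(M)$. The same formula and the matrix determinant lemma give, for every vector $y$,
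$$\sum_{|S|=r}\det(W_S^TW_S)\,\|(I-\Pi_S)y\|^2=e_{r+1}(M+yy^T)-e_{r+1}(M)=\sum_i\langle y,\phi_i\rangle^2e_r^{(i)}. \tag{15}$$

Up to a common factor, $e_0^{(i)},e_1^{(i)},\dots$ is the distribution of a sum of independent Bernoulli variables with means $\mu_j/(1+\mu_j)$, $j\ne i$. Its mean is at most $d(p)\le r-1$. By Darroch's theorem [9], such a distribution is unimodal, with a mode at the floor or the ceiling of its mean. So $e_r^{(i)}\le e_{r-1}^{(i)}$, and
$$e_r(M)=e_r^{(i)}+\mu_ie_{r-1}^{(i)}\ge(1+\mu_i)e_r^{(i)}.$$
Together with (15), this gives $\mathbb E(I-\Pi_S)\preceq N$. Hence $\mathbb E\operatorname{val}(S)\ge1-f(p)$.

To find a set deterministically, start with $J=[n]$ and consider $\mathbb E[\operatorname{val}(S)\mid S\subseteq J]$. It can be computed exactly from characteristic polynomials. For this, apply the first equality of (15) to the rational matrix $W_JW_J^T$, with $y$ ranging over the columns of $A$.

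If $|J|>r$, each $r$-subset of $J$ lies in exactly $|J|-r$ of the sets $J\setminus\{j\}$. So the conditional expectation for $J$ is a weighted average of those for the sets $J\setminus\{j\}$ that contain $S$ with positive probability. Delete an element without decreasing it, and repeat until $|J|=r$. □

### 5.3. Proof of Theorem 1.1

If $r\ge n$, return all columns. If $r\le4/\epsilon$, find the best $r$ columns by exhaustive search. In both cases the value is at least $c$, which suffices by (1).

Otherwise let $\zeta=1/\lceil4n/\epsilon\rceil$. For each $s\in\{0,\zeta,2\zeta,\dots,1-\zeta\}$ do the following.

1. Set $b=(r-2)/(1-s)$.
2. Find a rational probability vector $p$ minimizing $\max\{f(p)-(1-s),\ g(p)-1\}$ to within $\zeta/(2r)$.
3. If this maximum is at most $\zeta/(2r)$, apply Lemma 5.3.

Return the best of the sets obtained, or the longest single column if that is better.

The objective in step 2 is convex. Its values and subgradients can be computed exactly at rational points. The partial derivatives of $f$ and $g$ are at most $b(1+b)$ in absolute value, and $b\le r/\zeta$. So standard convex minimization, for instance the projected subgradient method, takes polynomial time.

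If the test in step 3 is passed, Lemma 5.1 gives $d(p)\le b(1-s+\zeta/r)\le r-1$. Thus Lemma 5.3 applies, and it returns a set of value at least $s-\zeta$.

Now fix $T$ and put
$$\gamma=\max\{c,\sigma(T)\},\qquad \Phi=\Psi(c,r\gamma/k),\qquad s^*=\Psi\big(c,(r-2)\gamma/k\big).$$
Let $s$ be the largest grid point not exceeding $s^*$. By (1), $s(1-s)\le(r-2)\gamma(c-s)/k$. With $\mu=b\gamma/k$, this says that $s\le\mu(c-s)$, that is, $s\le c\mu/(1+\mu)$. By Lemma 5.2, the minimum in step 2 is at most zero, so the test is passed. Using (2), the output has value at least
$$s^*-2\zeta\ \ge\ \Big(1-\frac2r\Big)\Phi-\frac{\epsilon}{2n}\ \ge\ \Big(1-\frac\epsilon2\Big)\Phi-\frac\epsilon{2n}.$$
If $\Phi\ge1/n$, this is at least $(1-\epsilon)\Phi$. If $\Phi<1/n$, the longest column suffices, since its value is at least $1/n$. □

### 5.4. Proof of Corollary 1.3

By Theorems 1.1 and 1.2, it remains only to evaluate $\Psi$.

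For item 1, take $\sigma=\rho=1$ and note that $\Psi(1-\eta,1)=1-\sqrt\eta$.

For item 2, inequality (2) shows that $\Psi(c,\rho\max\{c,\sigma\})/c\ge\rho\sigma/(1+\rho\sigma)$. Equality holds in the limit $c\to0$. For hardness, apply Theorem 1.2 with $c$ small and $\epsilon$ much smaller than $c$.

For item 3, take $\sigma=0$ and $c>0$. Let $s=\Psi(c,\rho c)>0$, and let $y=c-s$ be the additive loss. The defining equation becomes
$$s=s^2+\rho sy+\rho y^2\ \ge\ (\rho+2\sqrt\rho)\,sy.$$
So $y\le1/(\rho+2\sqrt\rho)$. Equality holds when $s=\sqrt\rho\,y$, which happens at $c=(1+\sqrt\rho)/(\rho+2\sqrt\rho)$. This value lies in $(0,1)$, so Theorem 1.2 applies to it. □

## 6. Final remarks

The gain from conditioning in Theorem 1.1 depends on comparing with columns, as [7] proposed, and not with the SVD. To see this, take the NO instances of Theorem 1.2 with $\sigma=0$. Their shared coordinates form an orthonormal family of fewer than $k$ vectors that captures a fraction $\alpha^2\theta/\nu>c$ of $\|A\|_F^2$. Yet no $\rho k$ columns have value above $\Psi(c,\rho c)+\epsilon$. Had those vectors been columns of $A$, however short, the algorithm would have come arbitrarily close to $\Psi(c,\rho)$.

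Our lower bound treats $c$, $\sigma$ and $\rho$ as constants, and it does not determine the best ratio when the optimal error tends to zero with $k$. The condition number of our matrices is bounded, but the bound depends on $\epsilon$. It would be interesting to find the curve when the condition number of the whole matrix is prescribed. We also do not know whether a greedy rule can attain the curve, or what the curve is for CRSSP-F when the rows and columns are both restricted.
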